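# Learning Mixtures of Stationary Gaussian Series without Separation via Spectral Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unlabeled scalar series of length $m$, each drawn from one of $P$ unknown zero-mean stationary Gaussian processes. Sums of undamped sinusoids with Gaussian amplitudes in white noise are the main example. We show that every such mixture can be learned to total variation error $\varepsilon$ with $(mP/\varepsilon)^{O(\log P)}(\log S)^{O(1)}$ series and arithmetic operations, where $S$ bounds the dynamic range of the covariances. Nothing is assumed about the number of frequencies, their gaps, the class weights or the overlap between classes. The output divides the data into $O_\varepsilon(P)$ groups which are, on average, close to single stationary processes. If the weights are bounded below and the distances between class covariances are within a polylogarithmic factor of one another, the classes themselves are recovered at quasi-polynomial cost. The series are then labeled within $\varepsilon$ of the Bayes error, even when that error is large. The main tool is the Fejér–Riesz theorem, which reveals all moments of the unknown covariance from one window per series.

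## 1 Introduction

A large collection of short, noisy series often comes from a much smaller number of dynamical systems. One would like to find those systems, and sort the series among them, without any labels. Most methods estimate a spectrum or a model from each series and then compare the estimates [1]. Guarantees for this approach, such as [2], require each series to be informative by itself.

Pogorelyuk and Rowley [3] proposed to pool the series instead, by applying Dynamic Mode Decomposition (DMD) [4], or equivalently the Matrix Pencil method [5], to the entire collection. Their analysis assumes no noise and a window at least as long as the total number of frequencies. Stability under noise is now well understood for related subspace methods [6, 7]. It concerns the union of all the frequencies, which must still fit in the window, and it degrades as they approach one another. Algorithms for mixtures of linear dynamical systems need either observed states and separated classes [8], or observed inputs and linearly independent responses [9]. This leaves open what pooling can achieve efficiently when the frequencies outnumber the samples and the classes overlap.

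With Gaussian amplitudes, the data follow a Gaussian mixture with Toeplitz covariances, a model also used in channel estimation [10]. General mixtures of $P$ Gaussians in dimension $m$ are learnable in polynomial time for fixed $P$ [11], but statistical query algorithms require a cost of $m^{\Omega(P)}$ [12]. Well-separated zero-mean components can be clustered at a cost polynomial in $m$ and triply exponential in the inverse of the smallest weight $w$ [13]. Without separation, Chen and Kalavasis [14] obtain a cost of $\mathrm{poly}(m)$ raised to the power $\mathrm{poly}(1/w)\log(1/\varepsilon)$. For covariances with dynamic range $S$, they also obtain the power $S\log(1/\varepsilon)+S^3\log^2(1/w)$. However, a single sinusoid as strong as the noise already gives $S>m$. To our knowledge, every earlier bound for this model is exponential in a power of $m$, $P$ or $S$.

Here we remove all three exponential dependences. Stationarity allows any positive semidefinite quadratic form to be replaced by a single linear filter. This gives access to the moments of the unknown covariance, and with them to the covering strategy that Diakonikolas and Kane [15] developed for spherical mixtures and regressions. Our results require Gaussian amplitudes and do not cover the damping allowed in [3].

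Section 2 compares the information in pooled moments with that provided by spectral factorization. Section 3 states the results and the algorithm, and section 4 gives examples. The longer proofs are in the appendices.

## 2 Comparison Between Pooled Moments and Spectral Factorization

A series from class $j$ has the form
$$
y(t)=x(t)+s(t),\qquad x(t)=\sum_{k=1}^{l_j}v_k\,e^{i\omega_{jk}t},\qquad t=0,\dots,m-1. \tag{1}
$$
The amplitudes $v_k$ are independent circular Gaussians with variances $\sigma_{jk}^2$, drawn anew for each series. The noise $s$ is white and Gaussian with unit variance. The covariance $T_j$ of $y$ is then Toeplitz with $T_j\succeq I$. By Carathéodory's theorem [16], every such matrix arises in this way.

We therefore work with independent samples from
$$
F=\sum_{j=1}^P w_j\,p_{T_j},\qquad T_j\ \text{Hermitian Toeplitz},\qquad I\preceq T_j\preceq SI, \tag{2}
$$
where $P\ge2$ and $S\ge 2$ are known. Here $p_T(y)\propto(\det T)^{-\beta}\exp(-\beta y^*T^{-1}y)$, with $\beta=1$ for circular complex series and $\beta=1/2$ for real series. In the real case all matrices are real. The model includes every zero-mean stationary Gaussian process observed in white noise.

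Two standard facts will be used. If $\lambda_k$ are the eigenvalues of $A^{-1}B$, the affinity of two Gaussians is
$$
\operatorname{aff}(p_A,p_B):=\int\sqrt{p_Ap_B}=\prod_k\Big(\frac{2\sqrt{\lambda_k}}{1+\lambda_k}\Big)^{\beta}. \tag{3}
$$
With $\Delta(A;B)=\|B^{-1/2}AB^{-1/2}-I\|_F$, Pinsker's inequality gives
$$
\|p_A-p_B\|_1\le2\Delta(A;B)\qquad\text{whenever }\Delta(A;B)\le 1/2. \tag{4}
$$

By *cost* we mean the number of series plus the number of real arithmetic operations. Elementary functions, random draws, eigendecompositions and polynomial roots are treated as exact, at polynomial cost.

### 2.1 Pooled DMD and the Matrix Pencil

For scalar series, the eigenvalues computed in [3] depend only on the empirical covariance of the collection. This converges to $\sum_jw_jT_j$. The limit does not record which frequencies occur together, and it may even be a multiple of the identity (section 4.1).

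### 2.2 Higher Moments

Moments of $y$ of order $2k$ give $\sum_jw_j(v^*T_jv)^k$ for all vectors $v$. For general covariances this is less than the tensor $\sum_jw_jT_j^{\otimes k}$, a loss identified as a key obstacle in [13].

For instance, let $P\ge3$ and $\phi_j=2\pi j/P$. Compare the uniform mixtures on $\mathbb R^2$ with covariances
$$
I+\frac12\begin{bmatrix}\cos\phi_j&\sin\phi_j\\ \sin\phi_j&-\cos\phi_j\end{bmatrix}
\qquad\text{and}\qquad\Big(1+\frac12\cos\phi_j\Big)I .
$$
All their moments of order below $2P$ agree. Yet the trace of the covariance is constant in the first mixture and has variance $1/2$ in the second.

### 2.3 Spectral Factorization

No such loss occurs for stationary series.

*Proposition 1*: For every $Q\succeq0$ one can compute a vector $v$, real if $Q$ is real, such that $v^*Tv=\operatorname{tr}(QT)$ for all Toeplitz $T$. Consequently, for every mixture with Toeplitz covariances,
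$$
\mathbb E\cos\big(2\sqrt\beta\,\operatorname{Re}v^*y\big)=\sum_jw_j\,e^{-\operatorname{tr}(QT_j)}. \tag{5}
$$

*Proof*: Let $e(\omega)=(e^{i\omega t})_{t=0}^{m-1}$. Then $e(\omega)^*Qe(\omega)$ is a nonnegative trigonometric polynomial of degree less than $m$. The Fejér–Riesz theorem [16] writes any such polynomial as $|v^*e(\omega)|^2$, with $v$ real if its coefficients are real. The vector $v$ is obtained from the roots of the polynomial.

Comparing coefficients shows that $Q$ and $vv^*$ have equal sums along every diagonal. These sums determine $\operatorname{tr}(QT)$ for Toeplitz $T$. Equation (5) is now the Gaussian characteristic function. ∎

The algebraic part of this proposition is familiar from filter design [17]. Its use here is statistical: by (5), the Laplace transform of the law of the covariance is, at every $Q\succeq0$, the mean of a function of one series bounded by one.

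## 3 Learning and Clustering of Time Series

### 3.1 Guarantees without Separation

Throughout, $\varepsilon,\delta\in(0,1/2]$.

*Theorem 1*: There is an algorithm with cost
$$
(mP/\varepsilon)^{O(\log P)}\,\big(\log(S/\delta)\big)^{O(1)} \tag{6}
$$
which, for every mixture (2), returns a mixture $\hat F=\sum_{c}a_c\,p_{\hat T_c}$ with $O(P\varepsilon^{-4}\log(1/\varepsilon))$ Toeplitz covariances such that
$$
\|F-\hat F\|_1\le\varepsilon
$$
with probability at least $1-\delta$.

*Proof*: See Appendix B.

The output is also a clustering. Give a new series $y$ the label $c$ with probability $a_cp_{\hat T_c}(y)/\hat F(y)$. The joint density of label and series is then within $\varepsilon$ of $a_cp_{\hat T_c}(y)$ in $L^1$. Thus, on average over the groups, a member of a group is distributed nearly as a sample of one known stationary process. This statement remains meaningful when the true classes cannot be told apart.

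Pooling also denoises individual series as well as knowledge of all the classes would.

*Corollary 1*: In the model (1), at a cost of the form (6) and with probability at least $1-\delta$, one obtains a map $\hat x$ satisfying
$$
\mathbb E\|\hat x(y)-x\|^2\le\mathbb E\big\|\mathbb E[x\mid y]-x\big\|^2+\varepsilon .
$$

*Proof*: See Appendix D.

Vector-valued series, as considered in [3], can be treated with a weaker dependence on $S$.

*Corollary 2*: Suppose $y(t)\in\mathbb C^n$, and the classes are circular Gaussian with block Toeplitz covariances between $I$ and $SI$. Then the conclusion of Theorem 1 holds, with block Toeplitz $\hat T_c$, at cost $(mnPS/\varepsilon)^{O(n^2\log P)}(\log(2/\delta))^{O(1)}$.

*Proof*: See Appendix D.

Recovering the classes themselves requires a further assumption (section 4.3). It suffices to compare their distances with one another. They need not be large compared with the noise.

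*Theorem 2*: Suppose that (2) holds and that, for known $w,\gamma>0$ and $\kappa\ge1$,
$$
w_j\ge w,\qquad \gamma\le\|T_i-T_j\|_F\le\kappa\gamma\quad(i\ne j). \tag{7}
$$
Let $L=\log\big(mS(1+1/\gamma)/(w\varepsilon)\big)$. At cost $\exp(O(\kappa L^2\log P))(\log(2/\delta))^{O(1)}$, with probability at least $1-\delta$, one obtains $P$ pairs $(\hat w_j,\hat T_j)$ such that, after relabeling,
$$
\max_j\|\hat T_j-T_j\|_F\le\varepsilon,\qquad\sum_j\|\hat w_jp_{\hat T_j}-w_jp_{T_j}\|_1\le\varepsilon .
$$
The rule $y\mapsto\arg\max_j\hat w_jp_{\hat T_j}(y)$ misclassifies with probability at most the Bayes error plus $\varepsilon$.

*Proof*: See Appendix C.

When $\kappa\le L^{O(1)}$, this cost is quasi-polynomial in $m,S,1/\gamma,1/w$ and $1/\varepsilon$. A subspace method can then be applied to each $\hat T_j$ separately, so that only the frequencies of one class have to fit in the window.

### 3.2 Implementation

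Fix
$$
\theta=\frac{\varepsilon^2}{256},\quad w_0=\frac\theta P,\quad\alpha=w_0\theta,\quad\eta=\frac\theta2,\quad K=16\Big(\frac{12}{\alpha}\Big)^4,\quad r=\lceil62\log_3(2P)\rceil .
$$
Call class $j$ *heavy* if $w_j\ge w_0$. Say that $A$ is *within a factor $K$* of $B$ if $K^{-1}B\preceq A\preceq KB$.

The algorithm adds artificial noise of variance $\tau$ and lowers it gradually. It maintains a set of *centers* which roughly locate the heavy classes. Initially $\tau=S$ and the only center is $SI$.

*Step 1*: Draw fresh series, separately for Steps 2 and 4, and add independent white Gaussian noise of variance $\tau$. In Steps 2–4, $T_j$ and $F$ refer to these noisier series.

*Step 2*: For each center $T_0$, let $\mathcal E$ be the real Euclidean space of matrices $T_0^{-1/2}TT_0^{-1/2}$ with $T$ Hermitian Toeplitz, under the Frobenius inner product. Its dimension is less than $2m$. Use (5) to estimate
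$$
M_k=\sum_jc_j\,u_j^{\otimes k}\quad(0\le k\le2r),\qquad
u_j=\frac{T_0^{-1/2}T_jT_0^{-1/2}}{mK},\qquad c_j=w_je^{-\operatorname{tr}u_j}.
$$
The estimation formula is given in Appendix A.

*Step 3*: For $z\in\mathcal E$, the moments give an estimate of the operator
$$
N(z)=\sum_jc_j\,(u_j-z)^{\otimes r}\big((u_j-z)^{\otimes r}\big)^{\top}
$$
on symmetric tensors. Let $\Pi$ project onto the $P$ leading eigenvectors of this estimate, or onto all of them if there are fewer. Draw standard Gaussian vectors $g_1,\dots,g_{r-1}\in\mathcal E$. Let $f(z)$ be a leading unit eigenvector of the symmetric matrix $G$ defined by
$$
x^\top Gx=\|\Pi(g_1\otimes\cdots\otimes g_{r-1}\otimes x)\|^2 .
$$
Put $\rho=\eta/(mK^2)$. Starting at $z_0=0$, take $\lceil\log_2(1/\rho)\rceil$ steps of the walk
$$
z_{k+1}=z_k+\tfrac34\,2^{-k}\,\xi_k\,f(z_k),\qquad\xi_k\text{ uniform in }\{-1,0,1\},
$$
with fresh randomness at each step. From the endpoint $z$, add $mK\,T_0^{1/2}zT_0^{1/2}$ to a list $\mathcal L$. Repeat the walk as often as Proposition 2 requires, for every center.

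*Step 4*: Discard members of $\mathcal L$ that are not between $I/2$ and $4SI$, and set $\hat F=p_{4SI}$. As long as some $T\in\mathcal L$ makes the sample mean of $\log(1+\alpha p_T/\hat F)$ exceed $\alpha(1+\theta)$, update
$$
\hat F\leftarrow(\hat F+\alpha p_T)/(1+\alpha).
$$

*Step 5*: If $\tau>0$, take the covariances in $\hat F$ as the new centers. Replace $\tau$ by $\tau/2$, or by $0$ if $\tau\le1$, and return to Step 1. If $\tau=0$, keep at most the $\lceil2\alpha^{-1}\log(4/\varepsilon)\rceil$ most recently added components, renormalize and stop.

Two propositions describe one pass.

*Proposition 2*: Let $T_0\succ0$, $K\ge1$ and $w_0,\eta\in(0,1/2]$ be arbitrary, and put $B=mPK/(w_0\eta)$. Steps 2 and 3 can be performed at cost $B^{O(\log P)}\log(1/\delta)$ so that the following holds with probability at least $1-\delta$. For every heavy $j$ with $T_j$ within a factor $K$ of $T_0$, the list contains a Toeplitz matrix $T$ with $\Delta(T;T_j)\le\eta$.

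*Proof*: See Appendix A.

*Proposition 3*: Let $F$ be any mixture of $P$ zero-mean Gaussians in dimension $m$. Suppose that, after the discarding in Step 4, $\mathcal L$ contains for each heavy $j$ a matrix $T_j'$ with $\Delta(T'_j;T_j)\le\theta/2$. Then Step 4 makes at most $m\log(8S)/(\alpha\theta)$ updates. At a cost polynomial in $|\mathcal L|,m,P,1/\theta$ and $\log(S/\delta)$, the following hold with probability at least $1-\delta$:

1. Every heavy $T_j$ is within a factor $K/2$ of some covariance in $\hat F$.
2. $\|F-\hat F\|_1\le8\sqrt\theta$.

*Proof*: See Appendix B.

The passage from moments to a list, and from a list to a likelihood fit, follows [15], as does the use of geometrically decreasing scales. The covering theorem there has exponent $O(\log^2P)$, while the walk in Step 3 gives $O(\log P)$. Rounding with random Gaussian weights is adapted from Barak, Kelner and Steurer [18]. Cao, Qi and Wang [19] use damped moments and halving steps for mixtures of regressions. Step 4 is a variant of the greedy method of Li and Barron [20].

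## 4 Examples

### 4.1 A Toy Example: A White Pooled Spectrum

Let each class use a different set $\Lambda_j$ of $l$ out of the $m$ Fourier frequencies, each with amplitude variance $a/m$. Then $T_j=I+a\Pi_j$, where $\Pi_j$ projects onto those frequencies. If every frequency is used by the same share of the series, the pooled covariance is a multiple of $I$. The limiting pooled pencil then carries no information about the sets.

On the other hand, $\|T_i-T_j\|_F=a\sqrt{|\Lambda_i\triangle\Lambda_j|}$. Hence Theorem 2 applies with $\gamma=a\sqrt2$ and $\kappa=\sqrt l$, for every $a>0$. If any two sets differ in a fixed fraction of their elements, one may take $\kappa=O(1)$.

### 4.2 Arbitrary Frequencies, Weak or Strong

Now let the frequencies be arbitrary, and suppose the expected signal energy $m\sum_k\sigma_{jk}^2$ is at most $E$ in every class. Since $T_j-I$ is positive semidefinite with trace at most $E$, we may take $S=2+E$ and $\kappa=\sqrt2E/\gamma$.

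For weak signals, with $E$ and $1/\gamma$ polylogarithmic, Theorem 2 recovers all the classes at quasi-polynomial cost. The total number of frequencies may far exceed $m$.

Resolving a tight cluster of frequencies requires very strong signals instead [6]. In Theorem 1, even $E=2^m$ contributes only a polynomial factor to the cost.

### 4.3 A Chain of Classes

The exponential dependence on $\kappa$ in Theorem 2 is necessary. Take $m=1$, an integer $\kappa$, and
$$
T_j=1+\frac{j}{10\kappa},\qquad w_j^\pm=\frac{1\pm(-1)^j2^{-\kappa}\binom\kappa j}{\kappa+1},\qquad j=0,\dots,\kappa .
$$
All weights are at least $1/(2\kappa+2)$, and the two weight vectors differ by $2/(\kappa+1)$ in $\ell^1$.

The difference $F^+-F^-$ is $\pm2^{1-\kappa}/(\kappa+1)$ times the $\kappa$th finite difference of $T\mapsto p_T$ with step $1/(10\kappa)$. For complex $z$ within $1/2$ of $[1,1.1]$ we have $\|p_z\|_1=(|z|/\operatorname{Re}z)^\beta\le2$. Cauchy's estimate gives $\|\partial_T^\kappa p_T\|_1\le2^{\kappa+1}\kappa!$, and so
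$$
\|F^+-F^-\|_1\le2\cdot10^{-\kappa}.
$$
Every method therefore needs $\Omega(10^\kappa)$ series to distinguish the two weight vectors. Theorem 1 still learns either mixture at quasi-polynomial cost.

## 5 Conclusions

Every mixture of zero-mean stationary Gaussian scalar series can be learned at quasi-polynomial cost, with polylogarithmic dependence on the dynamic range. No condition on the window length, the frequency gaps or the overlap is needed. Under condition (7), with polylogarithmic $\kappa$, the same algorithm recovers the classes and nearly attains the Bayes error at quasi-polynomial cost. Both results rest on identity (5), which is special to structured covariances.

The constants are large, and the algorithm is not proposed as a practical substitute for DMD. We have not shown that the exponent $\log P$ is necessary. Damped sinusoids and non-Gaussian amplitudes remain outside the analysis.

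## Appendix A

We first extract moments from values of the Laplace transform. Tensor entries refer to a fixed orthonormal basis of $\mathcal E$.

*Lemma 1*: Let $\sigma$ be a signed measure of total variation at most $2$ on finitely many positive semidefinite elements of $\mathcal E$. For $H\in\mathcal E$ with $\|H\|\le1$ and $t\in[0,1]$, put
$$
g_H(t)=\int e^{-\operatorname{tr}((I-tH)u)}\,d\sigma(u).
$$
Let $k\le J$. For each entry of $\int e^{-\operatorname{tr}u}u^{\otimes k}d\sigma$ there is an explicit linear formula in at most $2^k(J+1)$ values $g_H(t)$. If these values are supplied with error at most $32^{-J}$, the formula returns the entry with error at most $6(32k)^k4^{-J}$, where $0^0=1$.

*Proof*: Write $g_H(t)=\sum_kb_k(H)t^k$, where
$$
b_k(H)=\frac1{k!}\int e^{-\operatorname{tr}u}\langle H,u\rangle^kd\sigma .
$$
Since $|\langle H,u\rangle|\le\operatorname{tr}u$, we have $|b_k|\le2$. At the nodes $t=i/(32J)$, $0\le i\le J$, the supplied values therefore differ from the Taylor polynomial of degree $J$ by at most $3\cdot32^{-J}$.

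A polynomial of degree $J$ bounded by one at these nodes has Newton form $\sum_{i\le J}d_i\binom{Jx}{i}$, where $x=32t$ and $|d_i|\le2^i$. The absolute coefficients of $\binom{Jx}{i}$ sum to $\binom{J+i-1}{i}\le2^{J+i}$. The coefficient of $t^k$ is thus at most $2\cdot8^J32^k$ in absolute value. Interpolation consequently recovers $b_k(H)$ with error at most $6\cdot32^k4^{-J}$.

For $k\ge1$, the entry indexed by basis elements $E_1,\dots,E_k$ equals, by polarization,
$$
k^k\,2^{-k}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\;b_k\Big(\frac1k\sum_i\epsilon_iE_i\Big).
$$
This gives the stated error. ∎

The next lemma analyzes one step of the walk.

*Lemma 2*: Let $\Pi$ be an orthogonal projector onto a space of symmetric tensors of order $r$, of dimension at most $P$. Let $e$ be a unit vector with $\|\Pi e^{\otimes r}\|^2\ge1/2$. With probability at least $p_0=(40\cdot9^rP)^{-2}$, the vector $f$ of Step 3 satisfies $\min_\pm\|e\pm f\|\le1/3$.

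*Proof*: For $A\subseteq\{1,\dots,r\}$, let $\Pi_A$ project onto tensors with $e^\perp$ in the slots $A$ and $e$ in the others. Because the range of $\Pi$ is symmetric, $\operatorname{tr}(\Pi\Pi_A)$ depends only on $|A|$. Put $\pi_k=\sum_{|A|=k}\operatorname{tr}(\Pi\Pi_A)$. Then
$$
\pi_k\ge0,\qquad\pi_0\ge1/2,\qquad\sum_k\pi_k\le P .
$$

Let $W=\prod_{i<r}(\langle g_i,e\rangle^2/3)$, and let $\operatorname{tr}_\perp G$ be the trace of $G$ on $e^\perp$. For a standard Gaussian vector $g$,
$$
\tfrac13\,\mathbb E\big[\langle g,e\rangle^2gg^\top\big]=ee^\top+\tfrac13(I-ee^\top).
$$
A fraction $k/r$ of the sets of size $k$ contain the last slot. Hence
$$
\mathbb E[W e^\top Ge]=\sum_k\pi_k3^{-k}\Big(1-\frac kr\Big),\qquad
\mathbb E[W\operatorname{tr}_\perp G]=3\sum_k\pi_k3^{-k}\frac kr. \tag{8}
$$

Let $Z=\sum_k\pi_k3^{-k}\ge1/2$, and let $\bar k$ be the mean of $k$ under the weights $\pi_k3^{-k}/Z$. Jensen's inequality gives $3^{\bar k}\le P/Z\le2P$, so $\bar k\le r/62$. The variable
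$$
R=W\,(e^\top Ge-10\operatorname{tr}_\perp G)
$$
therefore has mean $Z(1-31\bar k/r)\ge1/4$.

Gaussian hypercontractivity [21] states that $\|h\|_4\le3^{d/2}\|h\|_2$ for a polynomial $h$ of degree $d$. Now $W\operatorname{tr}G$ is a sum of squares of polynomials of degree $2(r-1)$, and its mean is at most $P$ by (8). Thus
$$
\|R\|_2\le10\,\|W\operatorname{tr}G\|_2\le10\cdot9^rP .
$$
By Cauchy–Schwarz, $\Pr(R>0)\ge(\mathbb ER)^2/\mathbb ER^2\ge p_0$.

When $R>0$, the leading eigenvalue $\lambda$ of $G\succeq0$ satisfies
$$
\lambda\ge e^\top Ge>10\operatorname{tr}_\perp G\ge10\lambda\,(1-\langle e,f\rangle^2).
$$
So $\langle e,f\rangle^2>0.9$, and $\min_\pm\|e\pm f\|^2<2-2\sqrt{0.9}<1/9$. ∎

*Proof of Proposition 2*: Take $\sigma=\sum_jw_j\delta_{u_j}$ in Lemma 1. Then $g_H(t)$ is the right side of (5) for
$$
Q=T_0^{-1/2}(I-tH)T_0^{-1/2}/(mK)\succeq0 .
$$
For $\|z\|\le2$, each entry of $N(z)$ is a combination of entries of $M_0,\dots,M_{2r}$, with absolute coefficients summing to at most $9^r$. The operator norm of an error is at most $(2m)^r$ times its largest entry. Hence some $J=O(r\log B)$ makes the operator norm error at most
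$$
\zeta=\frac{w_0}{12}\Big(\frac\rho2\Big)^{2r},
$$
simultaneously for all such $z$. By Hoeffding's inequality, all the required values of $g_H$ are obtained to accuracy $32^{-J}$ at cost $B^{O(r)}\log(1/\delta)$, with probability at least $1-\delta/2$. Condition on this event.

Fix a heavy $j$ with $T_j$ within a factor $K$ of $T_0$. Then
$$
\|u_j\|\le\operatorname{tr}u_j\le1,\qquad c_j\ge w_0/3,\qquad u_j\succeq I/(mK^2).
$$
Since $N(z)$ has rank at most $P$, every eigenvalue of its estimate after the $P$th is at most $\zeta$. Thus $x^\top N(z)x\le2\zeta$ for every symmetric unit tensor $x$ with $\Pi x=0$. All terms of $N(z)$ are positive semidefinite, so
$$
c_j\,\|(I-\Pi)(u_j-z)^{\otimes r}\|^2\le2\zeta .
$$
If $\|u_j-z\|\ge\rho/2$, the direction $e=(u_j-z)/\|u_j-z\|$ therefore satisfies the hypothesis of Lemma 2. No bound on the other classes has been used.

Every point of the walk has norm at most $3/2$. Suppose $\|u_j-z_k\|\le2^{-k}$, as holds for $k=0$. If this distance is at most $2^{-k-1}$, the choice $\xi_k=0$ gives $\|u_j-z_{k+1}\|\le2^{-k-1}$. Otherwise the distance exceeds $\rho/2$. With probability at least $p_0/3$ we then have $\|e-\xi_kf\|\le1/3$, and
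$$
\|u_j-z_{k+1}\|\le\tfrac14\,2^{-k}+\tfrac34\,2^{-k}\cdot\tfrac13=2^{-k-1}.
$$

A walk thus ends within $\rho$ of $u_j$ with probability at least $(p_0/3)^{\lceil\log_2(1/\rho)\rceil}=B^{-O(r)}$. Its output $T$ then satisfies $\Delta(T;T_j)=\Delta(z;u_j)\le mK^2\rho=\eta$. With probability at least $1-\delta/2$, a total of $B^{O(r)}\log(P/\delta)$ walks achieves this for all the required $j$. ∎

## Appendix B

*Proof of Proposition 3*: Each update increases the sample mean of $\log\hat F$ by at least $\alpha(1+\theta)-\log(1+\alpha)\ge\alpha\theta$. Every retained matrix satisfies $p_T\le(8S)^mp_{4SI}$ pointwise. So there are at most $k_*=m\log(8S)/(\alpha\theta)$ updates.

Let $\varphi(x)=\min\{\log(1+x),1\}$. There are at most $(|\mathcal L|+1)^{k_*+1}$ possible pairs $(\hat F,T)$, and the list is independent of the sample. Apply Hoeffding's inequality to each pair, with a sample of size
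$$
O\big((\alpha\theta)^{-2}(k_*\log(|\mathcal L|+1)+\log(1/\delta))\big).
$$
With probability at least $1-\delta$, the stopping rule then implies
$$
\int F\,\varphi(\alpha p_T/\hat F)\le\alpha(1+2\theta)\qquad\text{for all }T\in\mathcal L. \tag{9}
$$

*Part 1.* Fix a heavy $j$, write $T=T_j'$, and let $A=\{\alpha p_T\ge2\hat F\}$. On $A$ the function $\varphi(\alpha p_T/\hat F)$ equals one, so $F(A)\le2\alpha$ by (9). Hence $p_{T_j}(A)\le2\theta$, and $p_T(A)\le3\theta\le1/2$ by (4). Outside $A$ we have $\hat F>\alpha p_T/2$, which gives
$$
\operatorname{aff}(p_T,\hat F)\ge\tfrac12\sqrt{\alpha/2}\ge\sqrt\alpha/3 .
$$

Apart from the initial component, the weights $a_c$ of $\hat F$ are $\alpha(1+\alpha)^{-i}$ for $i=1,2,\dots$. Therefore
$$
\sum_c\sqrt{a_c}\le1+\frac{\sqrt\alpha}{\sqrt{1+\alpha}-1}\le\frac4{\sqrt\alpha}.
$$
Since $\operatorname{aff}(p_T,\hat F)\le\sum_c\sqrt{a_c}\operatorname{aff}(p_T,p_{\hat T_c})$, some component has affinity at least $\alpha/12$ with $p_T$. Every factor in (3) is at most one, so this $\hat T_c$ is within a factor $4(12/\alpha)^4$ of $T$. As $T$ is within a factor $2$ of $T_j$, part 1 follows.

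*Part 2.* Let $F'=\sum_{j\text{ heavy}}w_jp_{T_j'}$. The other classes have total weight at most $\theta$, so $\int F'\ge1-\theta$ and $\|F-F'\|_1\le2\theta$.

The function $\varphi$ is concave and vanishes at zero. It is therefore subadditive, and $\varphi(\lambda x)\le\lambda\varphi(x)$ for $\lambda\ge1$. With $x_j=p_{T_j'}/\hat F$ and sums over heavy classes,
$$
\sum_jw_j\varphi(\alpha x_j)\ge w_0\sum_j\varphi(\theta w_jx_j)\ge w_0\,\varphi(\theta F'/\hat F).
$$
Combine this with (9) and the inequality $\varphi(\theta x)\ge\theta\min\{x,2\}-2\theta^2$. We get $\int F\min\{F'/\hat F,2\}\le1+4\theta$, and hence
$$
\int F'\min\{F'/\hat F,2\}\le1+8\theta .
$$

Checking the cases $F'\le2\hat F$ and $F'>2\hat F$ shows that, pointwise,
$$
\frac{(\hat F-F')_+^2}{\hat F}\le F'\min\{F'/\hat F,2\}-2F'+\hat F .
$$
The right side integrates to at most $10\theta$. By Cauchy–Schwarz, $\int(\hat F-F')_+\le\sqrt{10\theta}$. Finally,
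$$
\|\hat F-F\|_1=2\int(\hat F-F)_+\le2\sqrt{10\theta}+4\theta\le8\sqrt\theta. \qquad∎
$$

*Proof of Theorem 1*: At level $\tau$ the covariances $T_j+\tau I$ are Toeplitz and lie between $I$ and $2SI$. We claim that, at the start of each pass, every heavy one is within a factor $K$ of a center. This holds for $\tau=S$ and the center $SI$.

Suppose it holds at some level. Proposition 2 supplies the matrices required by Proposition 3, and they lie between $I/2$ and $4SI$. By part 1 of that proposition, the new centers locate each heavy covariance within a factor $K/2$. Covariances at consecutive levels are within a factor $2$ of each other; at the last level this uses $T_j\succeq I$. So the claim holds at the next level.

At $\tau=0$, part 2 gives $\|F-\hat F\|_1\le\varepsilon/2$. Keeping the last $k=\lceil2\alpha^{-1}\log(4/\varepsilon)\rceil$ components discards weight at most $(1+\alpha)^{-k}\le\varepsilon/4$. This changes $\hat F$ by at most $\varepsilon/2$ in $L^1$. Since $\alpha=\theta^2/P$, the number of components is as stated.

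There are $O(\log S)$ passes, each with at most $k_*+1$ centers, and $K=(P/\varepsilon)^{O(1)}$. Dividing $\delta$ among all uses of the two propositions gives the cost (6). ∎

## Appendix C

*Proof of Theorem 2*: We may assume $\kappa\gamma\le\sqrt mS$, since no pairwise distance is larger. Then $\log\kappa\le L$, and also $\log P\le L$.

Apply Theorem 1 with accuracy $32^{-J}$, where $J=O(\kappa L^2)$ is chosen below. This has the stated cost. Let $\nu$ and $\hat\nu$ be the true and fitted laws of the covariance. Both are supported on Toeplitz matrices between $I/2$ and $4SI$.

Put $u=T/(4mS)$. By (5), the Laplace transforms of $\nu$ and $\hat\nu$ differ by at most $32^{-J}$ at every $Q\succeq0$. Apply Lemma 1 to $\nu-\hat\nu$, supplying zero for every value. This shows that each entry of
$$
\int e^{-\operatorname{tr}u}\,u^{\otimes k}\,d(\nu-\hat\nu),\qquad k\le J, \tag{10}
$$
is at most $6(32k)^k4^{-J}$ in absolute value.

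We next build a polynomial that isolates one class. Let $a=\lceil3\kappa\rceil$, let $\ell$ be even, and put $\xi=3^{-\ell/2}$ and $\varrho=\kappa\gamma\xi$. We can choose $\ell=O(L)$ so that
$$
\varrho\le\min\{\gamma,\varepsilon\}/20,\qquad100P\xi\le w\varepsilon .
$$
Define a polynomial $h$ of degree $(a-1)\ell$ by
$$
h(\sin^2\phi)=\Big(\frac{\sin^2a\phi}{a^2\sin^2\phi}\Big)^{\ell}.
$$
Since $\ell$ is even, $h\ge0$ on the real line. Also $h(0)=1$, $h\le1$ on $[0,1]$, and $h\le9^{-\ell}=\xi^4$ on $[\kappa^{-2},1]$. By the Chebyshev recurrence, its absolute coefficients sum to $e^{O(a\ell)}$.

Fix $j$ and put $x=\|T-T_j\|_F^2/(\kappa\gamma)^2$. As polynomials in $u$, both $h(x)$ and $xh(x)$ have degree at most $2a\ell$. Their absolute coefficients sum to $e^{O(\kappa L^2)}$. By (10), some $J=O(\kappa L^2)$ makes their integrals against $e^{-\operatorname{tr}u}d(\nu-\hat\nu)$ at most $\xi^4$ in absolute value. Every other true class has $x\in[\kappa^{-2},1]$. Hence
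$$
\int e^{-\operatorname{tr}u}xh(x)\,d\hat\nu\le2\xi^4,\qquad
\int e^{-\operatorname{tr}u}h(x)\,d\hat\nu\ge w_je^{-\operatorname{tr}u_j}-\xi^4,
$$
where $u_j=T_j/(4mS)$.

Let $B_j=\{x\le\xi^2\}$, the Frobenius ball of radius $\varrho$ about $T_j$. By the first inequality, the complement of $B_j$ contributes at most $2\xi^2$ to the second integral. On $B_j$ we have $h\le1$ and $|\operatorname{tr}u-\operatorname{tr}u_j|\le\xi$. Since $\operatorname{tr}u_j\le1$,
$$
\hat\nu(B_j)\ge e^{-\xi}(w_j-9\xi^2)\ge w_j-10\xi .
$$
The balls are disjoint, so the fitted mass outside all of them is at most $10P\xi<w/2$.

To read off the classes, call a fitted covariance *dense* if the ball of radius $2\varrho$ about it has fitted mass at least $w/2$. Every fitted covariance in a ball $B_j$ is dense. Conversely, every dense one is within $3\varrho$ of some $T_j$. A maximal family of dense covariances with pairwise distances above $\gamma/2$ therefore contains exactly one matrix $\hat T_j$ per class.

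Let $\hat w_j$ be the fitted mass within $4\varrho$ of $\hat T_j$. These balls are disjoint and contain the respective $B_j$, so $\sum_j|\hat w_j-w_j|\le20P\xi$. By (4) and $T_j\succeq I$, we also have $\|p_{\hat T_j}-p_{T_j}\|_1\le6\varrho$. This proves both estimates in the theorem.

Finally, write $f_j=w_jp_{T_j}$ and $\hat f_j=\hat w_jp_{\hat T_j}$. If $\hat\jmath$ maximizes $\hat f_j(y)$, then
$$
\max_jf_j(y)-f_{\hat\jmath}(y)\le\sum_j|f_j(y)-\hat f_j(y)| .
$$
Integrating bounds the excess classification error by $\varepsilon$. ∎

## Appendix D

*Proof of Corollary 1*: We use the standard empirical Bayes route from a density estimate to a denoiser [22]. Let
$$
b(y)=\mathbb E[s\mid y]=-\frac{\nabla F(y)}{2\beta F(y)},
$$
with the gradient taken in real coordinates. Define $\hat b$ in the same way from the output of Theorem 1 at accuracy $\varepsilon_1$.

All covariances are at least $I/2$, so the second directional derivatives of $F$ and $\hat F$ have $L^1$ norm $O(1)$. Comparing a first derivative with a difference quotient of step $\sqrt{\varepsilon_1}$ gives
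$$
\int\|bF-\hat b\hat F\|=O(m\sqrt{\varepsilon_1}).
$$

Let $\tilde b$ be the projection of $\hat b$ onto the ball of radius $R$, and put $\hat x=y-\tilde b$. The excess risk is $\int F\|b-\tilde b\|^2$. Where $\|b\|\le R$, we have
$$
\|b-\tilde b\|\le\min\{\|b-\hat b\|,2R\},\qquad
\hat F\|b-\hat b\|\le\|bF-\hat b\hat F\|+R|F-\hat F| .
$$
This region contributes $O(Rm\sqrt{\varepsilon_1}+R^2\varepsilon_1)$. The rest contributes at most $4\mathbb E\|b\|^4/R^2\le4\mathbb E\|s\|^4/R^2=O(m^2/R^2)$. Take $R=Cm/\sqrt\varepsilon$ and $\varepsilon_1=(\varepsilon/m)^{C'}$, with sufficiently large constants $C$ and $C'$. ∎

*Proof of Corollary 2*: Let $a$ range over the $n^2$ unit vectors
$$
e_k,\qquad(e_k+e_l)/\sqrt2,\qquad(e_k+ie_l)/\sqrt2\qquad(k<l).
$$
Each scalar series $a^*y(t)$ follows a mixture (2) with the same weights. Apply Proposition 2 to each of them, with $T_0=I$, $K=S$ and $\eta=\theta/(8mnS)$.

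By polarization, every choice of one matrix from each list determines a Hermitian block Toeplitz matrix. For each heavy class, some choice has entrywise error at most $4S\eta$, and hence $\Delta\le\theta/2$. There are $(mnPS/\varepsilon)^{O(n^2\log P)}$ choices when Proposition 2 is used with failure probability $1/(4n^2)$. Repeating the whole construction $O(\log(2/\delta))$ times and merging the results reduces the failure probability to $\delta/2$.

Proposition 3 in dimension $mn$, followed by the truncation in Step 5, completes the proof. ∎
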